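# Recovering Halfspaces from Convex Hulls in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Over the grid $\{0,1,\ldots,n-1\}^d$ with $d$ fixed, the convex hull of an intersection of $k$ halfspaces can be computed, and learned from queries, in polynomial time. We ask whether $k$ defining halfspaces can be recovered from this hull. The recognition problem turns out to be NP-complete already for two halfspaces, four dimensions and hulls with six vertices. Even for a concept consisting of six listed points, finding the two halfspaces is as hard as factoring. Consequently, unless P = NP, an intersection of two halfspaces with four discrete inputs cannot be efficiently learned in its own representation, although it can be efficiently learned as a polytope.

## 1 Introduction

A convex subset of $X_n^d=\{0,1,\ldots,n-1\}^d$ can be described by linear inequalities or by the vertices of its convex hull. When $d$ is fixed, it is easy to pass from the first description to the second: the hull has few vertices [7], and integer programming [13] finds them. Hegedűs [11] turned this into a learning method, identifying intersections of $k$ halfspaces with superset or disjointness queries in *poly*$(\log n)$ time. His algorithms output lists of vertices, and he notes that they are therefore proper in a logical sense, but not in a representational one.

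In this paper we ask about the missing last step. *Given the vertices of the convex hull of an intersection of $k$ halfspaces, can one find $k$ halfspaces that define it?* For $k=1$ the answer is yes [11].

There is reason to expect the same answer whenever $k$ and $d$ are fixed. Separating an explicit sample by $k$ hyperplanes then takes polynomial time [15], and the class is properly PAC learnable. In the hardness results known to us, either the dimension grows [2, 6, 15] or the number of halfspaces does [9, 10]. The least number of inequalities defining a set of lattice points is also studied in integer programming, under the name *relaxation complexity* [12]. It is known to be computable in dimension three [5], and there are efficient algorithms in the plane [4, 8].

We show that the answer is no, unless P = NP. It is NP-complete to decide whether the grid points in the convex hull of six given points of $X_n^4$ form an intersection of two halfspaces. The dimension, the number of halfspaces and the number of vertices are all constants, so the difficulty is entirely arithmetical. The same construction assigns to each odd composite number $N$ a concept with six elements, such that any two halfspaces defining it reveal a factor of $N$.

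We extend the NP-completeness to every fixed $k\ge3$ in dimension five. It follows that the algorithms of [11] can be made representationally proper only if P = NP, even if all the usual types of queries are added. The bounded grid is not the source of the difficulty: it is also NP-hard to decide whether the lattice points of a polytope with twelve vertices in $\mathbb Z^5$ can be defined by seven inequalities. To our knowledge, these are the first hardness results for recovering halfspaces in which both $k$ and $d$ are fixed. For two halfspaces, only dimension three remains open.

Our reduction starts from the quadratic congruences of Manders and Adleman [14]. The closest use of this idea that we know is by Nguyen and Pak [16], who proved that minimizing the number of lattice points in translates of a polytope in $\mathbb R^6$ is NP-hard. Our mechanism is different. A thin wedge has to pass between consecutive grid points on two lines. This forces two ratios of its coefficients to be nearly integers, while the positive examples determine the product of these ratios.

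## 2 Preliminaries

We write $\mathrm{CH}(V)$ for the convex hull of $V$. A concept $c\subseteq X_n^d$ is *convex* if $c=\mathrm{CH}(c)\cap X_n^d$. The class $k$-HALFSPACE$_n^d$ consists of the subsets of $X_n^d$ definable by at most $k$ linear inequalities. An inequality *rejects* the points that violate it. All numbers are written in binary. For fixed $d$ and $k$ we study the following problem.

> RECOVER$(d,k)$: given $n$ and a list $V\subseteq X_n^d$, decide whether $\mathrm{CH}(V)\cap X_n^d\in k\text{-HALFSPACE}_n^d$.

A learner may ask membership queries. It may also ask equivalence, subset, superset and disjointness queries, with hypotheses given by inequalities or by vertices, and receive counterexamples. Finally, it may ask the optimization queries of [11], which return a point of the target minimizing a given linear function. A learner for $k$-HALFSPACE$_n^d$ is *representationally proper* if it outputs at most $k$ inequalities defining the target.

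We use the following known results.

**Lemma 2.1.** *Let $d$ and $k$ be fixed.*

*(i)* [13] *Integer linear programs in $d$ variables are solvable in polynomial time.*

*(ii)* [11, Lemma 4.2] *Every halfspace over $X_n^d$ can be given by integer coefficients of magnitude poly$(n)$.*

*(iii)* [11, proofs of Lemma 3.4 and Theorem 4.10] *Given $k$ such halfspaces, the vertices of the convex hull of their intersection over $X_n^d$ can be computed in poly$(\log n)$ time.*

**Theorem 2.2.** [14] *It is NP-complete to decide, given natural numbers $a,b,r$, whether $x^2\equiv a\pmod b$ has a solution with $0\le x\le r$.*

In fixed dimension, inequalities for $\mathrm{CH}(V)$ can be computed from $V$ in polynomial time. By (i), we can therefore find a point in the intersection or the difference of two concepts given in either form, or learn that there is none. Thus *every query about a concept given by its vertices can be answered in polynomial time*. Together with (ii), this also shows that RECOVER$(d,k)$ is in NP.

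## 3 Recovering two halfspaces

We first turn a quadratic congruence into a question about a product of two integers. We then encode this question by a concept over an auxiliary subset of $\mathbb Z^4$, and finally move the concept into the grid.

A *product instance* consists of positive integers $A,B,N_1,N_2$ with $N_1\le N_2\le 2N_1$. A *solution* is a pair of integers $u,v$ with
$$u>A,\qquad v>B,\qquad N_1\le uv\le N_2 .$$
The solution is *strict* if also $u\ge A+2$ and $u(B+1)<N_1$.

**Lemma 3.1.** *It is NP-hard to distinguish product instances with a strict solution from those with no solution.*

**Proof:** Let $a,b,r$ be as in Theorem 2.2. Reducing $a$ modulo $b$ and discarding trivial cases, assume that $b\ge2$, $r\ge1$, $0\le a<b$ and $a\le r^2$. Put $s=10r^3$, $\sigma=bs$, and
$$N_1=s(\sigma^2-a),\quad N_2=N_1+r^3,\quad A=\sigma-2,\quad B=s\left(\sigma-r-\tfrac12\right)-1 .$$
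Since $\sigma/2>a$ and $\sigma/2\ge(r+1)(r+\frac12)+1$, multiplying out gives
$$(\sigma+r)(B+1)<N_1\le N_2<(\sigma+r+1)(B+1).\tag{1}$$
Any two integers can be written as $u=\sigma+x$ and $v=s(\sigma-x)+y$ with integers $x,y$. Then
$$uv-N_1=yu+s(a-x^2)=s(by+a-x^2)+xy.\tag{2}$$

Suppose that $0\le x\le r$ and $x^2=a+by$. Then $0\le y\le r^2$, so (2) gives $N_1\le uv\le N_2$. We have $u\ge A+2$, and (1) gives $u(B+1)<N_1$, hence $v>B$. This is a strict solution.

Conversely, let $u,v$ be any solution. Then $x\ge-1$, and $u(B+1)\le N_2$ gives $x\le r$ by (1). As $u\ge s$ and $|a-x^2|\le r^2$, the first equality in (2) yields $|y|\le r^2+1$. The second then yields $s|by+a-x^2|\le3r^3<s$. Hence $x^2=a+by$, and $|x|$ solves the congruence. ∎

Fix a product instance, and put
$$p=2N_1+A,\qquad q=B,\qquad M=3(p+q+N_2+2).$$
We use coordinates $(i,j,w,t)$ in $\mathbb R^4$ and abbreviate $h=3j-2w$. Let $S$ be the set of integer points at which the four functions
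$$\lambda_1=i,\qquad\lambda_2=Mt-i,\qquad\lambda_3=h+3,\qquad\lambda_4=(M+1)(1-t)-h$$
are non-negative. The set $S$ has two layers:

- $t=1$, where $0\le i\le M$ and $-3\le 3j-2w\le0$;
- $t=0$, where $i=0$ and $-3\le 3j-2w\le M+1$.

Let $S_0$ be the part of $S$ with $|w|\le2$. It lies in $[-M,M]^4$. For $0\le i\le M$ and $0\le j\le q+N_2+1$, it contains the points
$$P_i=(i,0,0,1),\quad G_i=(i,0,1,1),\quad E_i=(i,-1,0,1),\quad H_i=(i,1,2,1),$$
$$D_j=(0,j,0,0),\quad C_j=(0,j,-1,0),\quad F_j=(0,j,1,0).$$
With $g=p-N_2\ge1$ and $g'=p+1-N_1>g$, our concept is
$$c_0=\{P_p,P_{p+1}\}\cup\{G_g,G_{g+1},\ldots,G_{g'}\}\cup\{D_q,D_{q+1}\}.$$
Its hull has six vertices. The hull contains no further integer point, because $t$ takes only the values 0 and 1 on $c_0$, and so does $w$ on the part with $t=1$.

The wedge will have to cross the rows $E$ and $C$ between consecutive points, and the two crossing places will give $u$ and $v$. The rows $H$ and $F$ enforce $u>A$ and $v>B$. For this we use reflections of lattice points, as in the vertex bound of [7].

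**Lemma 3.2.** *If two linear inequalities define $c_0$ as a subset of $S_0$, then the product instance has a solution. If their coefficients are rational, a solution can be computed from them in polynomial time.*

**Proof:** Write the inequalities as $\phi\ge0$ and $\psi\le0$, with $\phi,\psi$ affine. The points $P_{p-1}$ and $P_{p+2}$ must be rejected by different inequalities. Replacing $(\phi,\psi)$ by $(-\psi,-\phi)$ if necessary, assume that $\phi(P_{p-1})<0<\psi(P_{p+2})$. Both functions then increase with $i$, and we scale them so that the coefficient of $i$ is 1. Let $\alpha,\pi$ be the coefficients of $j,w$ in $\phi$, and let $\alpha',\pi'$ be those in $\psi$.

By monotonicity in $i$, the point $G_{g-1}$ is rejected by $\phi$ and $G_{g'+1}$ is rejected by $\psi$. Hence
$$\phi(G_{g-1})<\phi(P_p),\quad \phi(P_{p-1})<\phi(G_g),\quad \psi(P_{p+1})<\psi(G_{g'+1}),\quad \psi(G_{g'})<\psi(P_{p+2}),$$
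that is,
$$|\pi-N_2|<1,\qquad|\pi'-N_1|<1.\tag{3}$$

In particular $\pi'>0$, so $\psi$ does not reject $C_{q+1}$. Thus $\phi(C_{q+1})<0\le\phi(D_q)$, which gives $\alpha<\pi$. Likewise $\pi>0$, so $\phi$ does not reject $F_{q+1}$. Thus $\psi(F_{q+1})>0\ge\psi(D_q)$, which gives $\alpha'>-\pi'$.

*The row $E$.* By these bounds and (3),
$$\psi(E_0)\le-p-1-\alpha'<0,\qquad\phi(E_M)\ge M-p-\alpha>0.$$
So $\phi$ rejects $E_0$ but not $E_M$. Let $E_{p+u}$ be the last point of the row rejected by $\phi$. Then $\psi$ rejects $E_{p+u+1}$. Comparing these points with $P_p$ and $P_{p+1}$, respectively, we obtain
$$\alpha'<u<\alpha.\tag{4}$$

Consider the point
$$2G_{g'-1}-E_{p+u}=G_{g'-1}+G_{g'}-E_{p+u+1}=(A-u,1,2,1).$$
The first expression shows that $\phi>0$ there, and the second that $\psi<0$. The point is not in $c_0$, so it is not one of $H_0,\ldots,H_M$. As $A-u\le A+p\le M$, it follows that $u>A$. In particular $\alpha>1$.

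*The row $C$.* We have seen that $\phi$ rejects $C_{q+1}$. On the other hand,
$$\phi(C_{q+N_2+1})\ge(N_2+1)\alpha-\pi>0.$$
Let $C_{q+v}$ be the last point of the row rejected by $\phi$, so that $1\le v\le N_2$. Then $\psi$ rejects $C_{q+v+1}$. Comparing these points with $D_q$ and $D_{q+1}$ gives $\alpha v<\pi$ and $\alpha'v>\pi'$. By (3) and (4),
$$N_1-1<\pi'<\alpha'v<uv<\alpha v<\pi<N_2+1 .$$
Hence $N_1\le uv\le N_2$.

Finally, the point
$$2D_q-C_{q+v}=D_q+D_{q+1}-C_{q+v+1}=(0,q-v,1,0)$$
satisfies both inequalities, so it is not one of the $F_j$. Therefore $v>q=B$. Both $u$ and $v$ can be found by binary search. ∎

For the converse we take a slab with normal $(1,u,uv)$ in each layer and pinch it slightly.

**Lemma 3.3.** *If the product instance has a strict solution, then there is an intersection $W\subseteq\mathbb R^4$ of two halfspaces such that*

*(i) $W\cap S=c_0$;*

*(ii) every real point of $W$ with $\lambda_1,\ldots,\lambda_4\ge-1$ lies in $[-6M,6M]^4$.*

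**Proof:** Let $u,v$ be a strict solution, and put
$$\alpha=u+\tfrac1{8v},\qquad\alpha'=u-\tfrac1{8v},\qquad\pi=N_2+\tfrac14,\qquad\pi'=N_1-\tfrac14 .$$
Then
$$1<\alpha'<u<\alpha,\qquad\pi'<uv<\pi,\qquad q+1<\pi'/\alpha'<v<\pi/\alpha.\tag{5}$$
Let $W=\{\phi\ge0,\ \psi\le0\}$, where
$$\begin{aligned}\phi&=i+\alpha j+\pi w-pt-\alpha q(1-t),\\ \psi&=i+\alpha'j+\pi'w-(p+1)t-\alpha'(q+1)(1-t).\end{aligned}$$

(i) In the layer $t=1$, membership in $W$ means
$$p-\alpha j-\pi w\le i\le p+1-\alpha'j-\pi'w.$$
The condition $-3\le3j-2w\le0$ leaves three cases.

- If $(j,w)$ is $(0,0)$ or $(0,1)$, we obtain exactly the points $P_i$ and $G_i$ of $c_0$.
- If $j\le-1$ and $w\le0$, then by (5) the number $i$ would lie strictly between the integer $p-uj-uvw$ and its successor.
- If $j\ge1$ and $w\ge2$, then $i\le p+1-\alpha'-2\pi'<A+2-u\le0$, which is impossible in $S$.

In the layer $t=0$ we have $i=0$, and membership in $W$ means
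$$q-w\pi/\alpha\le j\le q+1-w\pi'/\alpha'.$$
For $w=0$ we obtain $D_q$ and $D_{q+1}$. For $w\le-1$, the number $j$ would lie strictly between $q-vw$ and $q-vw+1$. For $w\ge1$, (5) gives $j<0$, whereas $3j\ge2w-3$ forces $j\ge0$.

(ii) The inequalities $\lambda_1+\lambda_2\ge-2$ and $\lambda_3+\lambda_4\ge-2$ give $-1\le t\le2$. Hence $|i|\le2M+1$ and $|h|\le2M+3$.

Substitute $j=(h+2w)/3$ in $\phi$ and $\psi$. The coefficients of $w$ become at least $\alpha$ and $\alpha'$, respectively, and both of these exceed 1. Thus $\phi\ge0\ge\psi$ implies
$$|w|\le|i|+|h|+2(p+q+2)\le6M,$$
and then also $|j|\le6M$. ∎

It remains to replace $S$ by the grid. We would like to use $\lambda_1,\ldots,\lambda_4$ as coordinates, but their linear parts are dependent. However, large multiples of them can be perturbed into a basis of the lattice. Approximations of this kind are familiar from work on the Frobenius problem [3]. Put $K=200M^2$ and $n_0=K(M+5)$.

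**Lemma 3.4.** *One can compute in polynomial time an affine bijection $T$ of $\mathbb Z^4$ such that*

*(i) $T(S_0)\subseteq\{1,\ldots,n_0-1\}^4$;*

*(ii) if the product instance has a strict solution, then $T(c_0)$ is the set of all non-negative integer solutions of two linear inequalities.*

**Proof:** Let $T$ have coordinates $x_m=K\lambda_m+\mu_m+K/2$, where
$$\mu_1=w-j,\quad\mu_2=Mh-(w-j)+t,\quad\mu_3=i,\quad\mu_4=-(M+1)h-i-t.$$
We first check that the inverse of $T$ has integer coefficients. With $z=Kt+h$ we have, up to additive integer constants,
$$x_1+x_2=Mz+t,\qquad x_3+x_4=-(M+1)z-t.$$
So $z$ and $t$ are integer affine functions of $x_1,\ldots,x_4$. The same follows in turn for $h=z-Kt$, for $i$ (from $x_3$), for $w-j$ (from $x_1$), and for $j=h+2(w-j)$ and $w$.

On the box $[-7M,7M]^4$ we have $|\mu_m|\le35M^2+49M<K/2$, and hence
$$K\lambda_m<x_m<K(\lambda_m+1).\tag{6}$$
As $0\le\lambda_m\le M+4$ on $S_0$, this proves (i).

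For (ii), take $W$ from Lemma 3.3 and let $W^+=W\cap\{x_1,\ldots,x_4\ge0\}$. This convex set contains $c_0$. By (6) and Lemma 3.3(ii), each of its points in $[-7M,7M]^4$ lies in $[-6M,6M]^4$. By convexity, all of $W^+$ lies in the smaller box. Now (6) shows that every integer point of $W^+$ belongs to $S$, and therefore to $c_0$. ∎

From now on let $c=T(c_0)$. For every $n\ge n_0$, this is a convex concept over $X_n^4$ whose six vertices can be computed in polynomial time.

**Theorem 3.5.** RECOVER$(4,2)$ *is NP-complete, even for lists of six points.* RECOVER$(d,2)$ *is NP-complete for every fixed $d\ge4$.*

**Proof:** If the product instance has a strict solution, then $c\in2$-HALFSPACE$_n^4$ by Lemma 3.4(ii). If $c\in2$-HALFSPACE$_n^4$, then the instance has a solution by Lemmas 3.4(i) and 3.2. Lemma 3.1 now gives NP-hardness, and membership in NP was shown in Section 2. For $d>4$ use $c\times X_n^{d-4}$, which needs exactly as many halfspaces as $c$. ∎

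The concept $c$ may have exponentially many elements. However, even a complete list of the positive examples does not make recovery easy.

**Corollary 3.6.** *Given an odd composite number $N$, one can compute in polynomial time a six-element concept $c\in2$-HALFSPACE$_n^4$, with $n=O(N^3)$, such that any two rational inequalities defining $c$ yield a non-trivial factor of $N$ in polynomial time.*

**Proof:** Take $A=B=1$ and $N_1=N_2=N$. Then $g'=g+1$, so $|c|=6$. The solutions are the non-trivial factorizations $N=uv$, and they are strict because $u,v\ge3$. Apply Lemmas 3.4 and 3.2. ∎

## 4 Learning intersections of halfspaces properly

To pass from two halfspaces to $k$, we force $k-2$ further halfspaces that cannot help in defining $c$. This costs one dimension.

**Theorem 4.1.** *For any fixed $k\ge3$ and $d\ge5$,* RECOVER$(d,k)$ *is NP-complete.*

**Proof:** As before, it suffices to treat $d=5$. Take $n\ge\max(n_0,5k^2)$, and let $R\subseteq X_n^5$ be defined by
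$$x_5\le2(k-m)x_1+2m(m-1)+1\qquad(m=1,\ldots,k-2).$$
The set $R$ contains the entire layers $x_5=0$ and $x_5=1$. Put
$$c'=(c\times\{0\})\cup\{x\in R\mid x_5\ge1\}.$$
This concept is convex, and its vertices can be computed by Lemma 2.1(iii). We claim that $k$ halfspaces define $c'$ if and only if two halfspaces define $c$.

If $\phi\ge0$ and $\psi\le0$ define $c$, then $c'$ is defined by the inequalities of $R$ together with $\phi+Lx_5\ge0$ and $\psi-Lx_5\le0$, for large $L$.

Conversely, suppose that $k$ halfspaces define $c'$. The $m$-th inequality of $R$ is the strongest one for $2m-2\le x_1\le2m$. Let $y_m$ be the point on its boundary with $x_1=2m-1$ and $x_2=x_3=x_4=0$. Then $y_m$ and $y_m\pm(1,0,0,0,2(k-m))$ belong to $c'$, while $y_m+(0,0,0,0,1)$ does not. An inequality $\eta\cdot x\le\theta$ that is valid on $c'$ and rejects the last point must therefore satisfy
$$\eta_5>0,\qquad|\eta_1/\eta_5+2(k-m)|<1.$$
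Different values of $m$ thus require different inequalities. Each of these $k-2$ inequalities holds on the layer $x_5=1$ and has $\eta_5>0$, so it also holds on the layer $x_5=0$. The remaining two must define $c$. ∎

We now return to learning. The passage from a representation problem to a query learning problem follows the pattern of [1].

**Theorem 4.2.** *Fix $k=2$ and $d\ge4$, or $k\ge3$ and $d\ge5$. The class $k$-HALFSPACE$_n^d$ has a representationally proper learner that runs in poly$(\log n)$ time and uses the queries of Section 2 if and only if* P = NP.

**Proof:** Suppose that such a learner exists. Given $n$ and $V$, run it for the number of steps in its time bound, answering its queries according to $\mathrm{CH}(V)\cap X_n^d$. Accept if it outputs at most $k$ inequalities and they define this concept. By Section 2, both the simulation and the final test take polynomial time. This decides RECOVER$(d,k)$, so P = NP.

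Conversely, learn the vertices of the target with superset queries [11, Theorem 4.4]. Finding $k$ defining inequalities is then an NP search problem, which is solvable in polynomial time if P = NP. ∎

The obstacle is purely computational, since *poly*$(\log n)$ queries determine the target completely. For $k=2$, the target is a three-node network of the type studied by Blum and Rivest [6], here with only four inputs.

## 5 Related results

Our concept lies near a corner of the grid, whose boundary supplies four inequalities for free. Hardness persists when every inequality is counted. For a full-dimensional set $Z\subseteq\mathbb Z^d$, the relaxation complexity $\mathrm{rc}(Z)$ is the least number of linear inequalities whose integer solutions are exactly $Z$.

**Theorem 5.1.** *Given a list $V$ of twelve points in $\mathbb Z^5$, it is NP-hard to decide whether $\mathrm{rc}(\mathrm{CH}(V)\cap\mathbb Z^5)\le7$.*

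**Proof:** Put $y_m=x_m$ for $m\le4$, and
$$y_5=5n_0-x_1-\cdots-x_5,\qquad y_6=x_5-1.$$
Let $\Delta$ be the lattice simplex $\{y_1,\ldots,y_6\ge0\}$. Let $V$ consist of its six vertices and the six vertices of $\mathrm{CH}(c)\times\{0\}$. The integer points of $\mathrm{CH}(V)$ form the set
$$Z=(c\times\{0\})\cup(\Delta\cap\mathbb Z^5).$$
If the product instance has a strict solution, take $\phi\ge0$ and $\psi\le0$ from Lemma 3.4(ii). For large $L$, the set $Z$ is defined by $y_1,\ldots,y_5\ge0$ together with $\phi+Lx_5\ge0$ and $\psi-Lx_5\le0$.

For the converse we use the hiding argument of [12]. For $m\le5$, let $z_m$ be the integer point at which $y_m=-1$ and the other five functions equal $n_0$. The midpoint of any two of these points lies in $\Delta$, so five different inequalities are needed to reject them.

By Lemma 3.4(i), the midpoint of $z_m$ and any point of $T(S_0)\times\{0\}$ also lies in $\Delta$. Hence these five inequalities reject nothing in $T(S_0)\times\{0\}$. If seven inequalities define $Z$, the other two define $c$ within $T(S_0)$, and Lemma 3.2 gives a solution. ∎

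In the plane, recovery is easy for every $k$. Algorithms for the corresponding problem over $\mathbb Z^2$ are given in [4, 8]. For comparison we include a short proof for the bounded grid, using the observers of [5].

**Theorem 5.2.** *Given $n$ and $V\subseteq X_n^2$, a smallest set of halfplanes defining $Z=\mathrm{CH}(V)\cap X_n^2$ can be computed in polynomial time.*

**Proof:** First test whether one halfplane suffices, by simulating the learner of [11, Theorem 4.7] as in Theorem 4.2. Suppose that it does not. If $Z$ is collinear, write it as $\{\lambda=0,\ a\le\mu\le b\}$ with integer affine functions $\lambda,\mu$. For large $L$, the two inequalities $a\le\mu+L\lambda\le b$ define it.

Now let $\mathrm{CH}(Z)$ be a polygon. Call $x\in X_n^2\setminus Z$ an *observer* if $Z\cup\{x\}$ is convex. For every negative point $x$, the set $\mathrm{CH}(Z\cup\{x\})$ contains an observer. Hence halfplanes containing $Z$ define $Z$ as soon as they reject all observers.

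Let $y$ be a vertex, and let $\nu,\nu'$ be the primitive outer normals of the edges at $y$. For an observer $x$, the integers $a=\nu\cdot(x-y)$ and $a'=\nu'\cdot(x-y)$ are at most 1. Indeed, if $x$ lies beyond an edge, it forms an empty triangle with two consecutive lattice points of that edge, and such a triangle has area $1/2$.

Every halfplane of a representation can be moved inwards until it touches a vertex $y$. It then reads $\beta a+\beta'a'\le0$, where without loss of generality $\beta\ge\beta'\ge0$. An observer rejected by it has $a=1$ or $(a,a')=(0,1)$. Since $|a'|<2n^2$, that observer is also rejected by $2n^2a+a'\le0$. Thus some smallest representation uses only halfplanes of this last form, two for each vertex. Call them *candidates*.

Order the candidates cyclically by their normals. Those rejecting a given point form a cyclic interval. Call an interval *needed* if the candidates outside it fail to define $Z$; this can be tested by Lemma 2.1(i). A set of candidates defines $Z$ exactly when it meets every needed interval. A smallest such set is found by trying each candidate as a first member and continuing greedily around the cycle. ∎

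## 6 Discussion and open problems

In fixed dimension, the passage from inequalities to the vertices of their integer hull is easy to perform and NP-hard to invert. The change of representation in the convex hull approach is therefore unavoidable unless P = NP. For two halfspaces this holds in every dimension $d\ge4$, while in the plane the approach can be made representationally proper.

We have not determined the complexity of RECOVER$(3,k)$ for fixed $k\ge2$, nor that of RECOVER$(4,k)$ for $k\ge3$. Our reduction needs two rows of negative examples in different directions, both crossed by the wedge at unknown places. We do not know whether three dimensions leave room for such a construction.

Our lower bounds forbid only outputs with at most $k$ halfspaces. In unbounded dimension, two halfspaces are hard to learn with any constant number of halfspaces [2]. Is there, for every $s$, a fixed dimension in which it is hard to find $s$ halfspaces defining a concept of 2-HALFSPACE$_n^d$ from its vertices?

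Finally, the algorithm of [11] for boxes in general position also outputs only a list of vertices. It would be interesting to know whether a defining box can be recovered from that list in polynomial time.

## References

[1] H. Aizenstein, T. Hegedűs, L. Hellerstein and L. Pitt, "Complexity Theoretic Hardness Results for Query Learning", *Computational Complexity* **7** (1998) 19–53.

[2] M. Alekhnovich, M. Braverman, V. Feldman, A. R. Klivans and T. Pitassi, "The Complexity of Properly Learning Simple Concept Classes", *Journal of Computer and System Sciences* **74** (2008) 16–34.

[3] I. M. Aliev and P. M. Gruber, "An Optimal Lower Bound for the Frobenius Problem", *Journal of Number Theory* **123** (2007) 71–79.

[4] G. Averkov, C. Hojny and M. Schymura, "Computational Aspects of Relaxation Complexity: Possibilities and Limitations", arXiv:2105.12509, 2021.

[5] G. Averkov and M. Schymura, "Complexity of Linear Relaxations in Integer Programming", arXiv:2003.07817, 2020.

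[6] A. L. Blum and R. L. Rivest, "Training a 3-Node Neural Network is NP-Complete", *Neural Networks* **5** (1992) 117–127.

[7] W. Cook, M. Hartmann, R. Kannan and C. McDiarmid, "On Integer Points in Polyhedra", *Combinatorica* **12** (1992) 27–37.

[8] L. Crombez, G. D. da Fonseca and Y. Gérard, "Efficiently Testing Digital Convexity and Recognizing Digital Convex Polygons", *Journal of Mathematical Imaging and Vision* **62** (2020).

[9] G. Das and M. T. Goodrich, "On the Complexity of Optimization Problems for 3-Dimensional Convex Polyhedra and Decision Trees", *Computational Geometry* **8** (1997) 123–137.

[10] G. Guo, "NP-Completeness of the Three-Dimensional Polyhedral Separation Problem", arXiv:2611.28644, 2026.

[11] T. Hegedűs, "Geometrical Concept Learning and Convex Polytopes", in: *Proceedings of the 7th Annual ACM Conference on Computational Learning Theory (COLT'94)*, ACM Press, 1994.

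[12] V. Kaibel and S. Weltge, "Lower Bounds on the Sizes of Integer Programs without Additional Variables", *Mathematical Programming* **154** (2015) 407–425.

[13] H. W. Lenstra, Jr., "Integer Programming with a Fixed Number of Variables", *Mathematics of Operations Research* **8** (1983) 538–548.

[14] K. L. Manders and L. Adleman, "NP-Complete Decision Problems for Binary Quadratics", *Journal of Computer and System Sciences* **16** (1978) 168–184.

[15] N. Megiddo, "On the Complexity of Polyhedral Separability", *Discrete & Computational Geometry* **3** (1988) 325–337.

[16] D. Nguyen and I. Pak, "On the Number of Integer Points in Translated and Expanded Polyhedra", *Discrete & Computational Geometry* **65** (2021).
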